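# Payoff Feedback Suffices: Independent Learning Matches Centralized Learning in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classes of irreducible discounted stochastic games can be learned in polynomial time by agents who see only the state and their own actions and rewards. Among classes closed under fixing the strategies of some agents, they are exactly those that a centralized learner with a simulator can learn in polynomial time. A single rule works for all of them. It needs no identities, shared randomness, knowledge of the number of agents, or genericity assumption. The same construction finds an $\varepsilon$-Nash equilibrium of any general-sum game in a number of stages with the optimal dependence $\tilde O(\varepsilon^{-2})$ on the accuracy. It relies on signaling through actions. We also give a best-response-type rule that does not signal and converges at a polynomial rate in a class containing zero-sum, identical-interest, Markov potential, and adversarial team games.

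## 1 Introduction

Multi-agent reinforcement learning is usually analyzed under one of two information structures. A centralized learner chooses every action and sees every reward. An independent, payoff-based learner sees only the state and its own actions and rewards, and may not know who else is playing. The theory of the second structure has advanced one class of games at a time.

Donmez, Arslantas and Sayin (2026) proposed one payoff-based rule, the actor-dual-critic dynamics, for two classes at once. They give asymptotic guarantees of approximate equilibrium in two-agent zero-sum and in identical-interest stochastic games, by a separate argument for each class. They leave broader classes open.

### 1.1 Contributions

We study the general form of their question:

> *In which classes of stochastic games can payoff-based agents reach equilibrium in polynomial time, and can one rule serve all of these classes?*

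*A characterization and a universal rule.* Call a class hereditary if it is closed under fixing the strategies of some agents. We prove that a hereditary class is independently learnable if and only if it is centrally learnable, and that one rule learns every such class (Theorem 2). Heredity cannot be dropped.

*A simulation theorem.* Payoff-based agents can match any centralized learner with polynomial overhead (Theorem 1). The difficulty is that influence between agents may be one-directional, weak, or confined to a few of exponentially many profiles. We do not try to map this influence in advance. Instead, whenever a move disturbs an agent, replaying that move gives a channel from the mover to that agent. Each attempt to reach equilibrium therefore either succeeds or enlarges a communication network.

*Convergence without signaling.* For adversarial Markov potential games, we give a rule with one critic and two actor speeds (Theorem 3). It converges at a polynomial rate, although no agent knows the class of the game or whether it is the adversary.

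The rules use a common stage counter, and their polynomials have high degree. They converge along a set of stages of density one, rather than at every stage. The universal rule shows what payoff information permits and is not offered as a behavioral model.

### 1.2 Related Work

Independent dynamics are known for zero-sum games (Daskalakis et al., 2020; Sayin et al., 2021; Chen et al., 2024; Zhang, 2026). They are also known for Markov potential games and their perturbations (Leonardos et al., 2022; Maheshwari et al., 2022; Etesami, 2026). Baudin and Laraki (2022), Ding et al. (2022), and Donmez et al. (2026) cover zero-sum and identical-interest games with one rule. Algorithms for adversarial team games assign different procedures to the team and the adversary (Kalogiannis et al., 2023, 2024).

For general games, regret testing works for two agents (Foster and Young, 2006) and for generic games (Germano and Lugosi, 2007). Related rules assume interdependence, genericity, symmetry, or an explicit signal (Young, 2009; Babichenko, 2012; Yongacoglu et al., 2023; Kiremitci et al., 2026). These rules search the strategy space and do not come with polynomial bounds. Foster and Young already distinguish agents who respond to an opponent from agents who can ignore it.

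When actions are observed, they can carry messages, and learning time is governed by communication complexity (Conitzer and Sandholm, 2004; Hart and Mansour, 2010). Boursier and Perchet (2019) send messages through rewards in multiplayer bandits, where collisions supply a known channel. Babichenko (2016) derives lower bounds on dynamics from query complexity. Theorem 1 is a converse to such bounds, and to our knowledge the first that assumes nothing about how the agents influence one another.

Our universal rule also uses the universal search of Levin (1973). Our second rule combines unequal learning speeds (Leslie and Collins, 2003; Daskalakis et al., 2020), a regularized adversary (Kalogiannis et al., 2024), and satisficing. Its new ingredient is the random assignment and locking-in of speeds.

Section 2 gives the model and Section 3 the dynamics. Sections 4 and 5 state and prove the results. Section 6 gives examples, and Section 7 concludes.

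**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the maximum norm. Superscripts denote agents, and $-i$ denotes the agents other than $i$. Exponents written $O(1)$ are absolute constants.

## 2 Stochastic Games

A game $\mathcal M=(\mathcal S,(\mathcal A^i)_{i\in[n]},(r^i)_{i\in[n]},p,\gamma)$ has finite state and action sets, joint action set $\mathcal A=\prod_i\mathcal A^i$, and discount factor $\gamma\in[0,1)$. Realized rewards lie in $[-1,1]$. Given the past and the current pair $(s,a)$, agent $i$'s reward has mean $r^i(s,a)$ and the next state has law $p(\cdot\mid s,a)$.

Strategies are Markov stationary. For a profile $\pi$, let $v^i_\pi(s)$ be agent $i$'s expected discounted reward. Let $q^i_\pi(s,a^i)$ be the same quantity when its first action is $a^i$, and let $\mathrm{Adv}^i_\pi(s,a^i)=q^i_\pi(s,a^i)-v^i_\pi(s)$ be the *advantage*. The *gap* of agent $i$ and the *Nash gap* are

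$$g^i(\pi)=\max_{s,\tilde\pi^i}\big(v^i_{\tilde\pi^i,\pi^{-i}}(s)-v^i_\pi(s)\big),\qquad \mathrm{NG}(\pi)=\max_i g^i(\pi).$$

An *$\varepsilon$-equilibrium* is a profile with $\mathrm{NG}(\pi)\le\varepsilon$. Exact equilibria exist (Fink, 1964). We put $\mathrm{dist}(\pi,\pi')=\max_s\sum_i\|\pi^i(s)-\pi'^i(s)\|_1$, and use the same notation for partial profiles.

**Assumption 1 (Reachability).** *There is an integer $D$ such that, under every profile and from every initial state, any given state occurs in the first $D$ stages with probability at least $1/2$.*

All games in our results satisfy this assumption. It holds whenever every profile induces an irreducible chain, and in particular under the positive transitions assumed by Donmez et al. (2026). The *size* of a game is

$$|\mathcal M|=|\mathcal S|+\sum_i|\mathcal A^i|+D+\lceil(1-\gamma)^{-1}\rceil.$$

It involves the sum of the numbers of actions, not their product. In statements about running time, $\gamma$ is rational and its bit length is added to the size.

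**Definition 1 (Heredity).** *A restriction of $\mathcal M$ is the game left to a nonempty set $C$ of agents, numbered in any order, when the others play fixed strategies. A class is hereditary if it contains all restrictions of its games.*

A restriction satisfies Assumption 1 with the same $D$, and its size is at most $|\mathcal M|$.

**Definition 2 (Independent Learning).** *A rule is one randomized program that every agent runs with private coins. Agent $i$'s copy receives $\mathcal S,\mathcal A^i,\gamma$. At stage $k$ it chooses a strategy $\pi^i_k$, plays $a^i_k\sim\pi^i_k(s_k)$, and observes its own reward and the next state. Its computation time at stage $k$ is polynomial in $k$ and its input length. The rule learns a class if, for some $c_1,c_2>0$,*

$$\frac1K\sum_{k<K}\mathrm E\,\mathrm{NG}(\pi_k)\le c_1|\mathcal M|^{c_1}K^{-c_2}\tag{1}$$

*for all $K\ge1$, all games in the class, and all reward noise. A class is independently learnable if some rule learns it.*

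A *centralized learner* receives $\mathcal S$, all action sets, and $\gamma$. It makes adaptive queries and outputs a profile. An *$M$-query* names a pair $(s,a)$. It returns the counts of $M$ samples from $p(\cdot\mid s,a)$ and, for every $i$, the counts of $M$ samples in $\{-1,1\}$ with mean $r^i(s,a)$. All samples are independent. The case $M=1$ is the usual simulator, with rewards randomly rounded.

**Definition 3 (Centralized Learning).** *A class is centrally learnable if there is a centralized learner using $1$-queries with the following property. Given an integer $u$ and a game in the class of size at most $u$, it runs in time polynomial in $u$ and outputs a $(1/u)$-equilibrium with probability at least $2/3$.*

## 3 Learning Dynamics

Both procedures below take a size bound $N\ge4$ and an accuracy $\varepsilon\in(0,1)$. Section 3.3 removes these parameters.

Each agent keeps a strategy $z^i$, its *actor*. Its *critic* estimates the *local model* $m^i(z)$, the vector of all numbers

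$$r^i(s,a^i,z^{-i}(s))\quad\text{and}\quad p(s'\mid s,a^i,z^{-i}(s)).$$

This is the Markov decision process that agent $i$ faces. It does not depend on $z^i$. The estimate consists of empirical averages over a fixed number of first occurrences of each pair $(s,a^i)$ in a window of stages. Window lengths are set in Section 5 so that estimates are within a tolerance $\delta$ with high probability.

### 3.1 Replay Dynamics

Fix a centralized learner $\mathcal L$ that makes at most $B$ $M$-queries. Put $J=N^4$ and $\delta=\varepsilon/(24N^6)$. Each agent privately draws a label from $[J]$. All agents follow one timetable, determined by $(N,\varepsilon,B,M)$, in which every block takes its allotted time even if nobody uses it. Unless told otherwise, an agent plays its actor. The timetable is divided into *passes* and built from five operations.

**Observe.** Each agent has a prescribed strategy, and there are $J$ windows. In window $\ell$, the agent with label $\ell$ plays uniformly and estimates its local model. The others play as prescribed.

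**Move.** Move slots are numbered $t=1,2,\dots$, and the timetable assigns a label $\ell(t)$ to each. In slot $t$, only the agent with that label may change its actor. Let $z_{t-1}$ and $z_t$ be the actor profiles before and after the slot. Each agent stores its own components, and both profiles are observed. An agent *hears* slot $t$ if its two estimates are more than $4\delta$ apart, in which case it stores them.

The *graph* of a pass has an edge $j\to i$ if, in an earlier pass, $i$ heard a slot assigned to $j$'s label. The *ancestors* of $i$ are the agents with a path to $i$, including $i$ itself.

**Send.** Each agent has one bit to send. For every slot $t$ of the earlier passes, the agents observe $z_{t-1}$ again, except that the agent with label $\ell(t)$ uses its component of $z_t$ if its bit is $1$. An agent that heard slot $t$ decodes the bit by choosing the nearer of its two stored estimates.

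**Flood.** Each agent starts with a table indexed by labels, with its message in its own row and blanks elsewhere. It sends the table bit by bit, and fills blanks from the tables it receives. This is repeated $N$ times.

**Query.** To sample an $M$-query $(s,a^C)$, the members of a set $C$ play $a^C$ at all states during windows $0,\dots,J$. In window $0$, they record the first $M$ successors of $s$. In window $\ell\ge1$, the member with label $\ell$ takes its first $M$ rewards at $s$. It replaces each reward $w$ by $+1$ with probability $(1+w)/2$, and by $-1$ otherwise.

A *component* is a strongly connected component of the graph. Its *leader* is its member with the least label. Its *index* is $(d,\ell)$, where $d$ is the number of ancestors of any member and $\ell$ is the leader's label.

> **Algorithm 1: Replay Dynamics**
>
> Draw a label uniformly from $[J]$. Set the actor to uniform and the flag to *dirty*. Repeat for $N^2$ passes:
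>
> 1. Flood the number of own actions and the labels of own in-neighbors. Compute own component and its index.
> 2. For each $(d,\ell)\in[N]\times[J]$ in lexicographic order, run the following *turn*.
>    - Flood the flags. The rest of the turn is idle unless some component $C$ has index $(d,\ell)$ and has a dirty member.
>    - The leader of $C$ runs $\mathcal L$ on the restriction to $C$ at the current actors. Each query is flooded and sampled, and the counts are flooded back.
>    - The leader rounds the output within distance $\varepsilon/(4N^2)$ and floods it.
>    - In $J$ move slots, one per label, the members of $C$ adopt their new strategies.
>    - The members of $C$ become *clean*. Any other agent that heard one of these slots becomes *dirty*.
>
> Output the actor.

### 3.2 Dual-Actor-Critic Dynamics

The second procedure has no labels or messages. A dissatisfied agent usually takes a small step toward a better action. Occasionally it switches to full smoothed best responses for a while.

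The *soft response* to a local model is the strategy that maximizes, from every state, the value plus $\tau$ times the expected discounted entropy of the agent's mixed actions. It is the softmax of $q/\tau$, where $q$ is the fixed point of the soft Bellman operator, a $\gamma$-contraction (Geist et al., 2019). Set

$$\eta=\frac{\varepsilon}{3N},\quad \tau=\frac{\eta}{4N^2},\quad \alpha=\frac{\eta\tau}{52N^6},\quad R=\Big\lceil\frac{12N^3}{\alpha\eta}\Big\rceil,\quad T=2R+2,$$

$$\kappa=\frac1{6NT},\quad H=3T\Big\lceil\frac{6\log N}{\kappa}\Big\rceil,\quad \delta=\frac{\alpha}{H},\quad \rho=\frac{\delta}{4N}.$$

> **Algorithm 2: Dual-Actor-Critic Dynamics**
>
> Set the actor $z^i$ to uniform and a counter to $0$. For each period $t=1,\dots,H$:
>
> 1. Play $(1-\rho)z^i+\rho\,\mathrm{Uniform}(\mathcal A^i)$ for one window and estimate the local model.
> 2. Let $(s,a^i)$ maximize the estimated advantage over $z^i$. The agent is *satisfied* if this maximum is at most $\eta(1+t/H)$.
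> 3. If the counter is $0$ and the agent is not satisfied, toss a coin with success probability $\kappa$. On success, set the counter to $T$. On failure, take a *slow step*: $z^i(s)\leftarrow(1-\alpha)z^i(s)+\alpha\,a^i$, with $a^i$ viewed as a point mass.
> 4. If the counter is positive, take a *fast step*: replace $z^i$ by the soft response to the estimated model, and decrease the counter by $1$.
>
> Output the actor held at the start of period $H$.

### 3.3 Epochs and the Universal Rule

Suppose that a procedure with $\varepsilon=1/N$ takes at most $N^a$ stages, for a constant integer $a$. To run it *in epochs*, do the following for $N=4,5,\dots$. Run it from scratch, pad it to $N^a$ stages, and then play its output $\mu_N$ for $N^{a+1}$ stages. While $N$ is too small for the game, an agent that cannot carry out an instruction within its bounds plays uniformly for the rest of the epoch.

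Enumerate all centralized learners that use $1$-queries as programs $P_1,P_2,\dots$. The learner $\mathcal U_N$ proceeds as follows.

1. For all $e,u\le N$, it runs $P_e$ with input $u$ for $N$ steps, $N$ times independently.
2. It collects the valid output profiles, together with the uniform profile.
3. It estimates the Nash gap of each to within $1/N$, with total failure probability at most $N^{-5}$, and returns a profile with the least estimate.

The *universal rule* is Algorithm 1 with $\mathcal L=\mathcal U_N$, run in epochs.

## 4 Main Results

### 4.1 Simulation of Centralized Learners

**Theorem 1 (Simulation).** *Let $|\mathcal M|\le N$. Suppose that on every restriction of $\mathcal M$, the learner $\mathcal L$ makes at most $B$ $M$-queries and outputs an $\varepsilon_0$-equilibrium with probability at least $1-\xi$. Then Algorithm 1 outputs an $(\varepsilon_0+\varepsilon)$-equilibrium of $\mathcal M$ with probability at least $1-N^{-2}-N^3\xi$. It takes at most*

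$$N^{O(1)}\,B\,(M+\varepsilon^{-2})\log^2(NBM/\varepsilon)$$

*stages. Apart from running $\mathcal L$, its computation time is polynomial in this number.*

**Corollary 1 (General-sum Games).** *Given bounds $N\ge|\mathcal M|$ and $B\ge|\mathcal S||\mathcal A|$, payoff-based agents with unrestricted computation can reach an $\varepsilon$-equilibrium of any game $\mathcal M$ with probability at least $1-2N^{-2}$. They need at most $N^{O(1)}B\,\varepsilon^{-2}\log^2(NB/\varepsilon)$ stages.*

The exponent of $\varepsilon$ is optimal, since identifying an $\varepsilon$-optimal arm of a two-armed bandit already takes order $\varepsilon^{-2}$ samples. For a fixed number of agents, the bound is polynomial in all parameters. The remaining obstacle in such games is the hardness of computing equilibria (Daskalakis et al., 2023).

### 4.2 Convergence Results

**Theorem 2 (Universality).**

1. *For every hereditary class, the following are equivalent: (a) it is centrally learnable; (b) it is independently learnable; (c) the universal rule learns it.*
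2. *In every game, under the universal rule, $\mathrm{NG}(\pi_k)\to0$ almost surely along a deterministic set of stages of density one.*

If some agents ignore the rule and play fixed strategies, the others face a restriction, so the second statement applies to them. In particular, a lone learner learns to best respond.

**Definition 4 (Adversarial Markov Potential Games).** *A game is in this class if there are a function $\Phi$ and signs $\sigma^i\in\{-1,1\}$, at most one of them negative, such that for all $i,s,\pi,\tilde\pi^i$,*

$$v^i_{\tilde\pi^i,\pi^{-i}}(s)-v^i_\pi(s)=\sigma^i\big(\Phi(s,\tilde\pi^i,\pi^{-i})-\Phi(s,\pi)\big).$$

When all signs are positive, these are the Markov potential games, which include identical-interest games. Taking $\Phi$ to be the team's value gives the games of a team against one adversary, which include two-agent zero-sum games. The class is hereditary, since $\Phi$ can be restricted.

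**Theorem 3 (Convergence without Signaling).** *In every adversarial Markov potential game of size at most $N$, Algorithm 2 outputs an $\varepsilon$-equilibrium with probability at least $1-N^{-2}$. Its number of stages and computation time are polynomial in $N$ and $1/\varepsilon$. Run in epochs, it learns this class, and $\mathrm{NG}(\pi_k)\to0$ almost surely along a deterministic set of stages of density one.*

By Theorem 2, the universal rule learns this class too.

## 5 Convergence Analysis

### 5.1 Preliminary Estimates

**Proposition 1.** *Let $|\mathcal M|\le N$ and $\tau\le1/N$.*

*(a) Suppose that two local models are within $\Delta$. The gaps and advantages of a fixed strategy in the two models differ by at most $2N^3\Delta$. The two soft responses are within distance $2N^3\Delta/\tau$.*

*(b) We have $\|m^i(\pi)-m^i(\pi')\|\le\mathrm{dist}(\pi,\pi')$. Gaps and advantages at $\pi$ and $\pi'$ differ by at most $2N^2\,\mathrm{dist}(\pi,\pi')$.*

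*(c) We have $\max\mathrm{Adv}^i_\pi\le g^i(\pi)\le N\max\mathrm{Adv}^i_\pi$. The soft response has gap at most $\tau N^2$.*

*Proof.* Put $h=(1-\gamma)^{-1}$. Since $|\mathcal S|+h\le N$, we have $|\mathcal S|h^2\le N^3/2$. Values are bounded by $h$, and soft values by $2h$. If two $\gamma$-contractions differ by at most $w$ at the fixed point of one, their fixed points differ by at most $hw$.

For (a), the Bellman operators differ by at most $\Delta+2\gamma|\mathcal S|h\Delta\le2|\mathcal S|h\Delta$. Hence values, $q$-values, and soft $q$-values change by at most $N^3\Delta$. Softmax is $1$-Lipschitz from the maximum norm to the $\ell_1$ norm, which gives the last claim.

For (b), the joint action distributions at each state are within $\mathrm{dist}(\pi,\pi')$ in $\ell_1$. The same argument shows that values and $q$-values change by at most $h^2\,\mathrm{dist}(\pi,\pi')$.

For (c), the first inequality holds because $q^i_\pi(s,a^i)$ is at most the optimal value at $s$. The second follows from the identity

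$$v^i_{\tilde\pi^i,\pi^{-i}}-v^i_\pi=(I-\gamma P_{\tilde\pi^i,\pi^{-i}})^{-1}\Big(\sum_{a^i}\tilde\pi^i(a^i\mid s)\,\mathrm{Adv}^i_\pi(s,a^i)\Big)_{s\in\mathcal S},\tag{2}$$

where $P$ denotes the transition matrix. Finally, discounted entropy lies between $0$ and $h\log|\mathcal A^i|\le N^2$. ∎

The spare factor of $2$ in (a) absorbs rounding errors of size $\delta$ in computed advantages and soft responses. These computations therefore take polynomial time.

**Proposition 2.** *Let $|\mathcal M|\le N$, let $0<\beta<1/2$, and suppose that a fixed profile is played.*

*(a) A given state occurs $M$ times in $O(D(M+\log(1/\beta)))$ stages, except with probability $\beta$.*

*(b) If agent $i$ gives every action probability at least $w$, then $O(Dw^{-1}\delta^{-2}\log(N/\beta))$ stages suffice to estimate its local model within $\delta$, except with probability $\beta$.*

*Proof.* Given the past, each block of $D$ stages contains a given state with probability at least $1/2$. In (b), it contains a given pair $(s,a^i)$ with probability at least $w/2$. Chernoff's bound controls the numbers of occurrences. The errors in the rewards and successor indicators at successive occurrences of $(s,a^i)$ are bounded martingale differences. Apply the Azuma–Hoeffding inequality to the first $O(\delta^{-2}\log(N/\beta))$ of them, and take a union bound over the entries of the model. ∎

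We analyze each algorithm through its *ideal process*. In this process, an estimate with error above $\delta$ is replaced by the exact local model, and a query window is prolonged until it has $M$ samples. The actual and ideal processes agree until the first such correction.

**Proposition 3.** *Suppose that in every epoch $N\ge N_0$, we have $\mathrm{NG}(\mu_N)\le\varepsilon_N$ with probability $1-O(N^{-2})$, where $\varepsilon_N\to0$. Then $\mathrm{NG}(\pi_k)\to0$ almost surely along a deterministic set of density one. If $\varepsilon_N=O(N^{-1/b})$ for a constant $b\ge1$, and $N_0$ is polynomial in $|\mathcal M|$, then (1) holds.*

*Proof.* The stages reserved for playing the outputs have density one, so the first claim follows from the Borel–Cantelli lemma.

Every Nash gap is at most $2|\mathcal M|$. The epochs before $N_0$ therefore contribute $O(|\mathcal M|N_0^{a+2})$ to the sum in (1). Each later epoch $N$ contributes $O(|\mathcal M|N^{a+1-1/b})$ in expectation. Stage $K$ lies in an epoch of order $K^{1/(a+2)}$. Summing gives (1) with $c_2=1/(b(a+2))$. ∎

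### 5.2 Proof for the Replay Dynamics

#### 5.2.1 Length and Failure Probability

Put $\Lambda=\log(NBM/\varepsilon)$. There are $N^{O(1)}$ turns and move slots. Each turn has $B$ queries and $O(B)$ floods, and each message has $N^{O(1)}\Lambda$ bits. So there are $N^{O(1)}B\Lambda$ observation windows and $N^{O(1)}B$ query windows.

Give each observation window $N^{O(1)}\varepsilon^{-2}\Lambda$ stages, and each query window $O(N(M+\Lambda))$ stages. By Proposition 2, the actual and ideal processes then agree except with probability $1/(2N^2)$. The total length is as claimed. The operations other than $\mathcal L$ only average samples, compare vectors, and compute components.

Two labels coincide with probability at most $n^2/(2J)\le1/(2N^2)$. From now on we consider the ideal process with distinct labels.

#### 5.2.2 Correctness of the Channels

**Proposition 4.** *Flood delivers to each agent exactly the messages of its ancestors. Each agent computes its component and index correctly. Given the past, each call of $\mathcal L$ has the law of a run on a restriction of $\mathcal M$.*

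*Proof.* Suppose that $i$ hears slot $t$. Then $m^i(z_{t-1})\ne m^i(z_t)$, so an agent with label $\ell(t)$ exists and differs from $i$.

When the slot is replayed, the prescribed profile is exactly $z_{t-1}$ or $z_t$, according to that agent's bit. The fresh estimate of $i$ is within $2\delta$ of the corresponding stored estimate. It is more than $2\delta$ from the other one, because the two are more than $4\delta$ apart. Thus Send transmits correctly along every edge, and the receiver knows the sender's label. Shortest paths have fewer than $N$ edges, which proves the claim about Flood.

After step 1 of a pass, agent $i$ knows all edges into its ancestors. Any path from $i$ to one of its ancestors consists of ancestors of $i$. So $i$ can compute its component and the index.

Members of a component are ancestors of one another, so all queries, counts, and outputs are delivered. During query windows, agents outside $C$ play their actors, which stay fixed throughout the call. Each recorded sample therefore has, given all earlier ones, the law specified by the restriction to $C$. ∎

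Each agent takes part in at most one call per pass. Hence there are at most $N^3$ calls and at most $N^3$ changes of an actor. Except with probability $N^3\xi$, every call returns an $\varepsilon_0$-equilibrium of its restriction. We assume this below.

#### 5.2.3 Termination

**Proposition 5.** *All agents are clean when Algorithm 1 ends.*

*Proof.* The ancestor relation never shrinks, and it can grow at most $n(n-1)<N^2$ times. So there is a pass whose newly heard slots do not enlarge it. Consider that pass.

Let $i$ belong to a component $C$. At the end of $C$'s turn, $i$ is clean: either no member of $C$ was dirty, or all have just been made clean.

Suppose that $i$ becomes dirty later in the pass. Then it hears a move of an agent $j\notin C$ whose turn comes later. By the choice of the pass, $j$ was already an ancestor of $i$. Every ancestor of $j$ is then an ancestor of $i$. On the other hand, $i$ is not an ancestor of $j$, since $j\notin C$. So $j$ has strictly fewer ancestors than $i$, and its turn comes earlier. This is a contradiction.

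All agents are thus clean at the end of this pass. No later turn calls $\mathcal L$ or changes an actor, so they stay clean. ∎

#### 5.2.4 Characterization of the Output

Fix an agent $i$. It starts dirty and ends clean, so it takes part in some call. Let $z'$ be the actor profile at the end of the turn containing its last call. Its gap at $z'$ is the same in $\mathcal M$ as in the restriction. Allowing for rounding, Proposition 1(b) gives

$$g^i(z')\le\varepsilon_0+\varepsilon/2.$$

After that turn, $i$ never changes its actor. It also hears no slot, since it would otherwise end dirty. An unheard slot changes its local model by at most $6\delta$, and at most $N^3$ slots change any actor. The output $z$ therefore satisfies $\|m^i(z)-m^i(z')\|\le6N^3\delta$. By Proposition 1(a),

$$g^i(z)\le\varepsilon_0+\varepsilon/2+12N^6\delta=\varepsilon_0+\varepsilon.$$

This proves Theorem 1. ∎

*Proof of Corollary 1.* Let $\mathcal L$ query each pair $(s,a)$ once, with $M=N^{O(1)}\varepsilon^{-2}$, and return an equilibrium of the empirical game. There are at most $N^22^N$ entries to estimate. By Hoeffding's inequality, all are within $\varepsilon/(4N^3)$ except with probability $N^{-5}$. The same bound then holds for every local model. By Proposition 1(a), the output is an $(\varepsilon/2)$-equilibrium. Apply Theorem 1 with accuracy $\varepsilon/2$. ∎

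### 5.3 Proof for the Universal Rule

To estimate the Nash gap of a candidate, $\mathcal U_N$ estimates each local model by $1$-queries, drawing the other agents' actions from the candidate. It then uses dynamic programming. By Hoeffding's inequality and Proposition 1(a), this takes time $N^{O(1)}$. By Theorem 1, the universal rule is therefore well defined and meets the time bound of Definition 2.

*(a) implies (c).* Suppose that $P_e$ learns the class in time at most $u^b$, for an integer $b\ge1$. Let $\mathcal M$ be in the class, take $N\ge N_0=\max\{e,|\mathcal M|^b\}$, and put $u=\lfloor N^{1/b}\rfloor$.

By heredity, every restriction of $\mathcal M$ is in the class, and its size is at most $u$. On such a restriction, one of the $N$ runs of $P_e$ with input $u$ produces a $(1/u)$-equilibrium, except with probability $3^{-N}$. So Theorem 1 applies to $\mathcal U_N$ with

$$\varepsilon_0=1/u+2/N,\qquad \xi=3^{-N}+N^{-5}.$$

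With probability $1-O(N^{-2})$, we obtain $\mathrm{NG}(\mu_N)\le1/u+3/N\le5N^{-1/b}$. Proposition 3 gives (1).

*(c) implies (b).* This is immediate.

*(b) implies (a).* Given $u$, choose $K$ polynomial in $u$ so that the right side of (1) is at most $1/(3u)$ for all games of size at most $u$. Simulate all copies of the rule for $K$ stages, using one query per stage. The answers to the queries are an admissible form of reward noise. Output $\pi_k$ for a uniformly random $k<K$. By Markov's inequality, this is a $(1/u)$-equilibrium with probability at least $2/3$.

*The second statement.* One of the programs estimates the entire game and searches a sufficiently fine grid of profiles. On every game of size at most $u$, it finds a $(1/u)$-equilibrium with probability at least $2/3$, in time bounded by some function of $u$. The first argument above then applies with inputs $u_N\to\infty$. It gives $\varepsilon_N=1/u_N+3/N\to0$, and Proposition 3 completes the proof of Theorem 2. ∎

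### 5.4 Proof for the Dual-Actor-Critic Dynamics

Exploration changes a local model by at most $2N\rho=\delta/2$. By Proposition 2, windows of polynomial length keep all estimates within $\delta$ of the local models of the actors, except with probability $N^{-3}$. We work with the ideal process.

Call the agent with negative sign the *adversary*, and the others the *team*. If no sign is negative, introduce a fictitious adversary with one action, which is always satisfied. Write $(x_t,y_t)$ for the actors of the team and the adversary at the start of period $t$.

#### 5.4.1 Potential Ascent

Let $y(x)$ be the adversary's exact soft response to $x$. Let $\mathcal H(s,x,y)$ be the expected discounted entropy of its mixed actions from state $s$. Define

$$F(x,y)=\sum_s\big(\Phi(s,x,y)-\tau\mathcal H(s,x,y)\big),\qquad \psi(x)=\min_yF(x,y).$$

The adversary's value equals $-\Phi$ up to a term independent of $y$. Hence $\psi(x)=F(x,y(x))$. Changing one agent at a time shows that $\Phi(s,\cdot)$ varies by at most $2N^2$. So $F$ and $\psi$ vary by at most $3N^3$.

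Suppose that $x'$ results from $x$ by one slow step of a team agent $i$ at $(s,a^i)$. Apply (2) to agent $i$'s reward minus $\tau$ times the entropy of $y(\cdot)$, and sum over initial states. The entropy term changes the advantage by at most $\tau N^2=\eta/4$. Every column of $(I-\gamma P)^{-1}$ is nonnegative and has sum at least $1$. Thus, for every $y$,

$$\mathrm{Adv}^i_{x,y}(s,a^i)\ge\eta/2\quad\Longrightarrow\quad F(x',y)-F(x,y)\ge\alpha\eta/4.\tag{3}$$

**Proposition 6.** *Consider an interval of periods in which no team agent takes a fast step. Suppose that either (i) $y_t$ is constant in the interval, or (ii) for every $t$ in the interval, the adversary and no team agent took a fast step in period $t-1$. Then the team takes at most $R$ slow steps in the interval.*

*Proof.* Apply the team's steps in period $t$ one at a time, and consider one of them, from $x$ to $x'$. Its estimated advantage exceeds $\eta$, and $\mathrm{dist}(x,x_t)\le2N\alpha$.

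In case (i), put $y=y_t$. In case (ii), put $y=y(x')$. There $y_t$ is the soft response to a model within $\delta+4N\alpha$ of the adversary's local model at $x'$. So in both cases

$$\mathrm{dist}(y,y_t)\le2N^3(\delta+4N\alpha)/\tau\le10N^4\alpha/\tau.$$

By Proposition 1,

$$\mathrm{Adv}^i_{x,y}(s,a^i)\ge\eta-2N^3\delta-2N^2\big(2N\alpha+10N^4\alpha/\tau\big)\ge\eta-26N^6\alpha/\tau=\eta/2.$$

In case (i), the step raises $F(\cdot,y)$ by at least $\alpha\eta/4$, by (3). In case (ii),

$$\psi(x')-\psi(x)\ge F(x',y(x'))-F(x,y(x'))\ge\alpha\eta/4.$$

Either way there are at most $12N^3/(\alpha\eta)\le R$ steps. ∎

#### 5.4.2 Absorption

Put $\zeta=2N^3\delta/\tau$. Our parameters satisfy

$$4N^3\delta+4N^2\zeta\le12N^5\delta/\tau\le\eta/H.\tag{4}$$

An agent *rests* in a period if its counter starts at $0$ and it is satisfied. Period $t$ is *settled* if all team agents rest, and either the adversary rests or $\mathrm{dist}(y_t,y(x_t))\le\zeta$.

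**Proposition 7.** *If some period $t\le H$ is settled, the output is an $\varepsilon$-equilibrium.*

*Proof.* Every later threshold exceeds that of period $t$ by at least $\eta/H$.

Suppose first that all agents rest. As long as nobody moves, estimated advantages stay within $4N^3\delta$ of those in period $t$. By (4) and induction, all agents rest until the end.

Suppose instead that $\mathrm{dist}(y_t,y(x_t))\le\zeta$. We show by induction that the team stays at $x_t$ and the adversary stays within $\zeta$ of $y(x_t)$. While this holds, the team's estimated advantages stay within $4N^3\delta+4N^2\zeta$ of those in period $t$. So the team rests, by (4). The adversary's estimated advantages are at most $\tau N^2+2N^2\zeta+2N^3\delta\le\eta$. It therefore rests or takes a fast step, and in both cases it remains within $\zeta$ of $y(x_t)$.

In either case, every agent is satisfied in period $H$. Its true advantages are at most $2\eta+2N^3\delta\le3\eta$, so its gap is at most $3N\eta=\varepsilon$. ∎

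#### 5.4.3 Probability of Settling

Draw one coin in advance for each agent and period, and split the periods into blocks of length $3T$. Fix a block and condition on the past. With probability at least $1-3NT\kappa=1/2$, all team coins in the block fail, and so do the adversary's first $T$ coins. Condition on this event too. After $T$ periods, all counters are $0$, and no team agent takes another fast step in the block.

If the adversary is satisfied throughout the next $R+1$ periods, its actor is constant. By Proposition 6(i), one of these periods has no team step. That period is settled.

Otherwise, let $t_0$ be the first of these periods in which the adversary is not satisfied. Its coin at $t_0$ has not yet been used, so it succeeds with conditional probability $\kappa$. On success, Proposition 6(ii) applies to periods $t_0+1,\dots,t_0+T$, which lie in the block. These periods form $R+1$ consecutive pairs, so some pair $t-1,t$ contains no team step. Then $x_t=x_{t-1}$, and Proposition 1(a) gives $\mathrm{dist}(y_t,y(x_t))\le\zeta$. Period $t$ is settled.

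Each block therefore contains a settled period with conditional probability at least $\kappa/2$. All $\lceil6\kappa^{-1}\log N\rceil$ blocks fail with probability at most $N^{-3}$. The total failure probability is at most $2N^{-3}\le N^{-2}$, which proves the first claim of Theorem 3. The claims about epochs follow from Proposition 3 with $N_0=|\mathcal M|$ and $b=1$. ∎

## 6 Illustrative Examples

**Heredity cannot be dropped.** There is a constant $\varepsilon>0$ for which finding an $\varepsilon$-equilibrium of an $n$-agent game with two actions per agent requires $2^{\Omega(n)}$ payoff queries, even with randomization (Rubinstein, 2016). View such a game as having one state and $\gamma=0$. Add a spectator with $n$ actions who affects nobody. Let its mean reward for action $j$ be the probability that agent $j$ plays its first action in some fixed equilibrium.

The resulting class is centrally learnable, because the learner can read an equilibrium from the spectator's rewards. Under an independent rule, however, the original agents behave as if the spectator were absent. A rule satisfying (1) would thus contradict the query lower bound.

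**Value iteration can fail in a Markov potential game.** Algorithm 2 evaluates the current actors rather than using a value-iteration critic. The following example shows one reason.

Take two agents, $\gamma=1/4$, states $d_1,d_2,e_1,e_2$, and an absorbing state. At $d_i$ only agent $i$ acts. Write $j$ for the other agent.

- *Waiting* pays $\gamma^2/2$ to $i$ and $1$ to $j$, and leads through $e_j$ to $d_j$.
- *Jumping* leads directly to $d_j$ with probability $\gamma$, and otherwise to the absorbing state.

All other rewards are zero. Both actions reach $d_j$ with expected discount $\gamma^2$. Values are therefore additive in the two waiting probabilities. This is a Markov potential game in which waiting is strictly dominant.

Now iterate the stage-game equilibrium values from $v_0=0$. Both agents wait at iteration $0$. At iteration $k\ge1$, agent $i$ prefers to jump exactly when $v^i_k(d_j)-v^i_{k-1}(d_j)>1/2$. Moreover, $v^i_{k+1}(d_j)$ is the indicator that $j$ waits at iteration $k$, plus a term in $[0,1/15]$. By induction, both agents jump at every odd iteration. This example concerns unit-step value iteration in a game with an absorbing state. It does not decide the behavior of the actor-dual-critic dynamics with vanishing steps.

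## 7 Concluding Remarks

For hereditary classes of irreducible stochastic games, limiting agents to their own payoffs costs only a polynomial factor. Hiding the class from them preserves polynomial-time learning as well. Any centralized polynomial-time learner for a new hereditary class thus gives a guarantee for the same universal rule. A superpolynomial separation between the two kinds of learning on such a class must rest on a further requirement, such as bounded memory or low regret against arbitrary opponents.

It remains open whether the common stage counter and Assumption 1 can be removed, and how far rules without signaling extend beyond adversarial Markov potential games.
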